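# When Does Shuffling Beat Noisy Aggregation? Tight Overheads for Statistical Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shuffling and private aggregation are two ways to obtain differential privacy (DP) without a trusted curator. Wei et al. compared them on a range of tasks, found that Laplace and Gaussian aggregation did at least as well on every one, and asked whether a shuffle protocol can outperform aggregation. We answer this question for tasks on i.i.d. data and for *noisy-sum* protocols, the public-coin aggregation protocols whose privacy comes from adding data-independent noise. We determine, up to polylogarithmic factors, how many users such a protocol needs in order to match every $(\varepsilon,\delta)$-DP shuffle protocol with $n$ users. Let $\delta$ be a sufficiently small inverse polynomial in $n$, and let $\varepsilon\le 1$ be at least a large constant times $\sqrt{\log n/n}$. Against single-message protocols the answer is $n/\varepsilon$ under pure DP, $n/\sqrt\varepsilon$ under approximate DP in one round, and $n$ in two rounds. Each upper bound uses one Laplace histogram per round and reproduces the whole output distribution of the shuffler, up to total variation distance $O(n\delta)$. Against protocols with a constant number $m\ge2$ of messages, for constant $\varepsilon$ and yes/no tasks, the answer in one round is $n^{1+m/2}$. Thus, at constant $\varepsilon$, one shuffled message never gives more than a polylogarithmic advantage over one-round noisy sums, while two messages can give a quadratic one.

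**Index Terms**—Differential privacy, shuffle model, aggregation model, sample complexity

## I. INTRODUCTION

Organizations that collect personal data often cannot ask their users to trust them with it. Differential privacy [2] can be achieved without that trust if every user randomizes locally, but the resulting statistics are noisy. Two kinds of intermediary reduce the noise. A shuffler permutes the users' messages [3]–[6]. An aggregator adds them up, which lets the users jointly run the Laplace or Gaussian mechanism [7].

Wei et al. [1] compared the two on summation, histograms, ranking and gradient descent. The aggregation protocols were at least as accurate in each case, and were cheaper to implement. Their study closes by asking whether some shuffle protocol outperforms aggregation, particularly on tasks that are not sums. A comparison of individual protocols cannot settle this, since the question ranges over all protocols and all tasks.

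The question needs one qualification. An unrestricted aggregator can imitate a shuffler exactly, by summing indicator vectors of the messages. The aggregation protocols in [1] are of a more specific kind: they sum encodings of the records and add noise that does not depend on the data. We call such protocols *noisy sums*, and we allow them arbitrary encoders, dimension and noise distribution.

**Contributions.** We determine how many users a noisy-sum protocol needs in order to solve every statistical task that a shuffle protocol solves with $n$ users. Table I gives the answers.

**TABLE I.** Users needed to match $n$ users of the $(\varepsilon,\delta)$-DP shuffle model on the worst task with i.i.d. data. All entries are tight up to powers of $\log n$. Here $\delta=n^{-a}$ for a constant $a\ge\max\{2,m\}$, and $C\sqrt{\ln(1/\delta)/n}\le\varepsilon\le1$. The last row is for constant $m$, constant $\varepsilon$ and yes/no tasks.

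| Messages per user | Noisy-sum protocol | Users | Theorems |
|---|---|---|---|
| $1$ | pure $\varepsilon$-DP, one or more rounds | $n/\varepsilon$ | 1(a), 2(a) |
| $1$ | $(\varepsilon,\delta)$-DP, one round | $n/\sqrt\varepsilon$ | 1(b), 2(b) |
| $1$ | $(\varepsilon,\delta)$-DP, two or more rounds | $n$ | 1(c), 2(c) |
| $m\ge2$ | $(\varepsilon,\delta)$-DP, one round | $n^{1+m/2}$ | 3, 4 |

- **Laplace histograms simulate every single-message shuffle protocol.** The simulation assumes nothing about the randomizer except that its shuffled output is private. The number of bins does not depend on the data domain or the message alphabet. At constant $\varepsilon$, one histogram suffices, with polylogarithmic overhead and *pure* DP. Single-message shuffling itself cannot amplify pure DP [9].

- **Shuffling can nevertheless win.** With one message it can save a factor of nearly $\varepsilon^{-1/2}$ over every one-round noisy sum, which approaches $n^{1/4}$ at the strongest privacy levels. With two messages it can save a factor of nearly $n$ at constant $\varepsilon$. These protocols remain private when about half of the users collude with the analyzer.

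- **The advantage comes from data-dependent noise.** In both separations, the majority's records decide where the noise is small, and hence which question a minority answers. For single-message protocols, a second round of aggregation removes any such advantage, up to logarithmic factors.

## II. PRELIMINARIES

### A. Differential Privacy

Two distributions $\mu,\mu'$ are *$(\varepsilon,\delta)$-close* if $\mu(B)\le e^\varepsilon\mu'(B)+\delta$ and $\mu'(B)\le e^\varepsilon\mu(B)+\delta$ for all events $B$. A mechanism is $(\varepsilon,\delta)$-DP if changing one record gives $(\varepsilon,\delta)$-close outputs. It is pure $\varepsilon$-DP if $\delta=0$. For $\varepsilon\le1$, the two ends of a chain of $k$ steps, each $(\varepsilon/k,\delta/3k)$-close, are $(\varepsilon,\delta)$-close.

Adding $\mathrm{Lap}(b)$ noise to each coordinate of a query of $\ell_1$ sensitivity $\Delta$ is pure $\Delta/b$-DP. For $\varepsilon\le1$, adding Gaussian noise of variance $2\Delta^2\ln(1.25/\delta)/\varepsilon^2$ to each coordinate of a query of $\ell_2$ sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP [8].

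We write $L=\ln(1/\delta)$. The letter $C$ denotes a sufficiently large constant, which may differ between statements. Data domains and message alphabets are finite, and no upper bound depends on their sizes.

### B. Statistical Tasks

A *statistical task* assigns a set of acceptable outputs to each distribution $P$ in some class of distributions on $\mathcal X$. A protocol solves the task with probability $p$ if, for each such $P$, its output on i.i.d. records from $P$ is acceptable with probability at least $p$. Privacy is always required for all datasets.

## III. SHUFFLE MODEL AND NOISY-SUM MODEL

### A. Shuffle Model

**Definition 1.** In an *$m$-message shuffle protocol*, each of $n$ users applies the same randomizer $R$ to its record and obtains at most $m$ messages. The analyzer sees all messages in random order. The protocol is $(\varepsilon,\delta)$-DP if this view is.

We write $R_x$ for the law of $R(x)$. When $m=1$ we regard silence as a message $\bot$. On i.i.d. records from $P$, the view is then exactly $n$ independent samples from $Q=\mathbb E_{x\sim P}R_x$.

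### B. Noisy-Sum Model

**Definition 2.** A *one-round noisy-sum protocol* for $N$ users uses public coins to choose an abelian group, randomized encoders $E_1,\dots,E_N$ into that group, and the law of a noise variable $Z$. The noise is independent of the records and of the encoders' private coins. The analyzer sees
$$Z+\sum_{i=1}^N E_i(x_i).$$
The protocol is $(\varepsilon,\delta)$-DP if $x\mapsto E_i(x)+Z$ is $(\varepsilon,\delta)$-DP for every $i$ and every value of the public coins. A *two-round* protocol runs a second such round on new users, chosen in the light of the first output.

By post-processing, the analyzer's view is then $(\varepsilon,\delta)$-DP. Our upper bounds use only Laplace and Gaussian noise, which the users can generate in shares as in [1]. Our lower bounds allow any $Z$.

## IV. SIMULATING SINGLE-MESSAGE PROTOCOLS

We first show that noisy histograms can reproduce the shuffler's output. The original analyzer can then be run unchanged, so the result applies to every statistical task at once.

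**Theorem 1.** *Let $n\ge4$, $n^{-1/2}\le\varepsilon\le1$ and $e^{-n}\le\delta\le n^{-2}$. Let $R$ be the randomizer of an $(\varepsilon,\delta)$-DP single-message shuffle protocol for $n$ users. There are noisy-sum protocols with the following parameters:*

*(a) one round, pure $\varepsilon$-DP, and $O(nL^2/\varepsilon)$ users;*

*(b) one round, $(\varepsilon,\delta)$-DP, and $O(nL^2/\sqrt\varepsilon)$ users;*

*(c) two rounds, $(\varepsilon,\delta)$-DP, and $O(nL^2)$ users.*

*For every $P$, the output of each protocol on i.i.d. records from $P$ is within total variation distance $O(n\delta)$ of $Q^{\otimes n}$. Each round is a Laplace histogram with $O(\varepsilon n^2)$ bins in expectation, in which each user increments at most one bin.*

The analyzer publishes candidate messages $y$, each with a random scale $u$. Users vote for candidates, and a candidate is kept if its noisy count passes a threshold. The expected count will be essentially a constant times $f(y)/u$, where $f$ is the density of $Q$. Integrating *any* acceptance rule over $u$ then gives a multiple of $f(y)$. The noise affects that multiple but not the distribution of the kept messages.

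### A. What Shuffle Privacy Implies for the Randomizer

The next lemma refines the known fact that $R$ is $(\varepsilon+\ln n,\delta)$-locally private [4].

**Lemma 1.** *Let $x,x'$ be records and $B$ a set of messages. Put $p=R_x(B)$ and $q=R_{x'}(B)$. Then*
$$p\le q+20\varepsilon\min\{nq,\sqrt{nq}\}+3\delta .$$

*Proof.* Count the messages in $B$ on the datasets $(x,x',\dots,x')$ and $(x',\dots,x')$. The probabilities that the count exceeds $k$ differ by $(p-q)\pi(k)$, where $\pi$ is the mass function of $\mathrm{Bin}(n-1,q)$.

If $nq\le1$, take $k=0$. Then $\pi(0)\ge1/e$, and the count on the second dataset is positive with probability at most $nq$. Privacy gives $(p-q)/e\le2\varepsilon nq+\delta$.

If $nq>1$, Chebyshev's inequality places mass $3/4$ of $\pi$ on at most $5\sqrt{nq}$ integers. Hence $\pi(k)\ge3/(20\sqrt{nq})$ for some $k$. Privacy gives $(p-q)\pi(k)\le2\varepsilon+\delta\le3\varepsilon$. ∎

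Fix a record $x_0$ and put $\omega=R_{x_0}$ and $K=21\varepsilon n$. On the support of $\omega$ define
$$f_x(y)=\min\{R_x(y)/\omega(y),\,K\}.$$

**Lemma 2.** *For all $x,x'$:*

*(i) $f_x\omega\le R_x$, and $f_x\omega$ has mass at least $1-3\delta$;*

*(ii) $\sum_y\omega\,(f_x-Kf_{x'})_+\le3\delta$;*

*(iii) $\sum_y\omega f_x\min\{f_x/f_{x'},K\}=O(\varepsilon^2nL)$.*

*Proof.* Lemma 1 gives $p\le Kq+3\delta$ for every $B$, so $\sum_y(R_x-KR_{x'})_+\le3\delta$. Taking $x'=x_0$ proves (i).

If $f_x(y)>tf_{x'}(y)$ with $t\ge1$, then $f_{x'}(y)<K$, and so $f_{x'}\omega=R_{x'}$ at $y$. With $t=K$ this proves (ii).

For (iii), apply Lemma 1 to $B=\{f_x>tf_{x'}\}$, for which $q\le p/t$. When $t\ge2$ we get $p/2\le20\varepsilon\sqrt{np/t}+3\delta$, and therefore
$$p\le6400\,\varepsilon^2n/t+12\delta .$$
This bound also holds for $1\le t<2$, because $\varepsilon^2n\ge1$. The sum in (iii) is at most $1$ plus the integral of the bound over $t\in[1,K]$. ∎

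### B. The Voting Protocol

Fig. 1 shows our building block.

> **Parameters:** a finite set $J$, weights $w_x\in\mathbb R_{\ge0}^J$ for each record $x$, bounds $W$ and $V$, a scale $b\ge1$, and a threshold $T=CbL$.
>
> **Setup:** Draw $N'\sim\mathrm{Poisson}(TW)$ publicly. Of $\lceil4TW\rceil$ users, invite the first $N'$, or all of them if $N'$ is larger.
>
> **Encoder:** A record $x$ *passes* if $\|w_x\|_1\le W$ and $\|w_x\|_2^2\le V$. An invited user whose record passes sends the basis vector $e_j$ with probability $w_x(j)/W$, for each $j\in J$. In all other cases the user sends $0$.
>
> **Aggregator:** Sum the vectors and add independent $\mathrm{Lap}(b)$ noise to each coordinate.
>
> **Analyzer:** Keep each $j$ whose noisy count exceeds $T$.

**Fig. 1.** The voting protocol.

**Lemma 3.** *The vote is pure $2/b$-DP. If $b=1$ and $W\ge12\sqrt{VL}/\varepsilon$, it is also $(\varepsilon,\delta)$-DP.*

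*Proof.* The first claim holds because the $\ell_1$ sensitivity is at most $2$.

For the second, let $\phi_j$ be the probability that a user with record $x$ sends $e_j$, so that $\|\phi\|_2^2\le V/W^2$. The density of $E_i(x)+Z$ relative to $Z$ is
$$\rho_x(z)=1+\sum_j\phi_j\big(e^{|z_j|-|z_j-1|}-1\big)\le e .$$
Under the law of $Z$, the summands are independent and centered, and the $j$th lies in an interval of length $3\phi_j$. By Hoeffding's inequality, $|\rho_x-1|\le\varepsilon/4$ except with probability $2\exp(-\varepsilon^2W^2/(72V))\le2\delta^2$.

Outside the exceptional sets of $x$ and $x'$, we have $\rho_x/\rho_{x'}\le(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$. These two sets have probability at most $4e\delta^2\le\delta$ under $E_i(x)+Z$. ∎

Define
$$\alpha(g)=\begin{cases}0,& g\le1/2,\\ \Pr[\mathrm{Poisson}(Tg)+\mathrm{Lap}(b)>T],&1/2<g<2,\\1,&g\ge2.\end{cases}$$
This function is nondecreasing. The *ideal vote* keeps each $j$ independently with probability $\alpha(g_j)$, where $g_j=\mathbb E_{x\sim P}w_x(j)$.

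**Lemma 4.** *On i.i.d. records from $P$, the total variation distance between the vote and the ideal vote is at most*
$$e^{-TW}+|J|\delta^2+T\,\mathbb E_{x\sim P}\big[\|w_x\|_1\mathbf 1\{x\text{ fails}\}\big].$$

*Proof.* The first term bounds the probability that $N'$ exceeds the number of users. With unlimited users, Poisson splitting shows that the counts are independent Poisson variables with means $T\,\mathbb E[w_x(j)\mathbf 1\{x\text{ passes}\}]$. Raising these means to $Tg_j$ costs the third term.

Each $j$ is now kept independently with probability $\Pr[\mathrm{Poisson}(Tg_j)+\mathrm{Lap}(b)>T]$. Since $T=CbL$, the Poisson and Laplace tail bounds show that this is within $\delta^2$ of $\alpha(g_j)$. ∎

### C. Candidates and Weights

Let $\nu=16n$. The public set of candidates $\Pi$ is a Poisson process of points $(y,u)$ with $0<u\le2K$ and intensity $\nu\,\omega(y)\,du$. Its expected size is $2\nu K=O(\varepsilon n^2)$. Put
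$$w_x(y,u)=\min\{f_x(y)/u,\ 16K\},\qquad g(y,u)=\mathbb E_{x\sim P}w_x(y,u).$$

**Lemma 5.** *Run the ideal vote on $\Pi$ with these weights. Choose $n$ of the kept points uniformly without replacement and output their first coordinates. The result is within distance $O(n\delta)$ of $Q^{\otimes n}$.*

*Proof.* By the marking and mapping theorems for Poisson processes, the first coordinates of the kept points form a Poisson process with intensity $\nu\,\omega(y)I(y)$, where
$$I(y)=\int_0^{2K}\alpha(g(y,u))\,du .$$
Let $\kappa=\int_0^\infty\alpha(1/s)\,ds$, which lies in $[1/2,2]$. Substituting $u=hs$ gives
$$\int_0^{2K}\alpha(h/u)\,du=\kappa h\qquad\text{for all }0\le h\le K.\tag{1}$$

Put $f=\mathbb E_{x\sim P}f_x$ and $\tilde f=\mathbb E_{x\sim P}\min\{f_x,Kf\}$. We claim that
$$\kappa(2\tilde f-f)\le I\le\kappa f.\tag{2}$$
The upper bound follows from $g\le f/u$ and (1).

The lower bound is trivial unless $\tilde f\ge f/2>0$, so assume this. For $u\ge f/4$ we have $16K\ge Kf/u$, and hence $g\ge\tilde f/u$. In particular $g\ge2$ at $u=f/4$. Since $g$ is nonincreasing in $u$, we have $\alpha(g)=1$ for all $u\le f/4$. Thus $\alpha(g)\ge\alpha(\tilde f/u)$ for every $u$. By (1), $I\ge\kappa\tilde f\ge\kappa(2\tilde f-f)$, which proves (2).

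By convexity and Lemma 2(ii),
$$\sum_y\omega\,(f-\tilde f)\le\mathbb E_{x,x'\sim P}\sum_y\omega\,(f_x-Kf_{x'})_+\le3\delta .$$
Together with (2) and Lemma 2(i), this gives $\|\nu\omega I-\kappa\nu Q\|_1\le9\kappa\nu\delta$.

The distance between two Poisson processes is at most the $\ell_1$ distance between their intensities. A Poisson process of intensity $\kappa\nu Q$ has at least $n$ points except with probability $e^{-n}\le\delta$. Given their number, its points are i.i.d. from $Q$. ∎

It remains to choose $W$ and $V$ so that records almost always pass. For the two-round protocol we use the set
$$\Lambda=\Big\{(y,u):\ \Pr_{x'\sim P}[f_{x'}(y)\le16u]\ge\tfrac12\Big\}.$$

**Lemma 6.** *For every $x$ and $P$, with probability at least $1-\delta^{10}$ over $\Pi$,*
$$\sum_{\Pi}w_x\le CnL,\qquad\sum_\Pi w_x^2\le C\varepsilon n^2L,\qquad\sum_{\Pi\cap\Lambda}w_x^2\le C\varepsilon^2n^2L .$$
*Moreover, $\mathbb E(\sum_\Pi w_x)^2=O(n^2L^2)$.*

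*Proof.* Suppose that $0\le h\le H$ and $\mu=\mathbb E\sum_\Pi h$. The exponential formula for Poisson processes gives $\mathbb E\exp(\sum_\Pi h/H)\le e^{2\mu/H}$. Hence
$$\Pr\Big[\sum_\Pi h\ge2\mu+sH\Big]\le e^{-s}.\tag{3}$$
The variance of $\sum_\Pi h$ is at most $H\mu$.

For $h=w_x$ we have $H=16K=O(\varepsilon n)$ and
$$\mu=\nu\sum_y\omega f_x\Big(1+\ln\frac{32K^2}{f_x}\Big)=O(nL),$$
using $\sum\omega f_x\le1$ and $t\ln(1/t)\le1$. The first bound follows from (3) with $s=O(L)$, and the moment bound follows from the variance bound. The second bound follows from the first, since $w_x^2\le16Kw_x$.

For the third, note that $\mathbf 1_\Lambda(y,u)\le2\,\mathbb E_{x'}\mathbf 1\{u\ge f_{x'}(y)/16\}$. Direct integration gives
$$\int_{f_{x'}/16}^\infty w_x^2\,du\le32f_x\min\{f_x/f_{x'},K\}.$$
By Lemma 2(iii), the sum over $\Pi\cap\Lambda$ has mean $O(\varepsilon^2n^2L)$. Its terms are $O(\varepsilon^2n^2)$, so (3) applies again. ∎

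### D. Proof of Theorem 1

Let $C$ be the constant of Lemma 6. We use the following parameters.

| | $b$ | $V$ | $W$ | Users $O(TW)$ |
|---|---|---|---|---|
| (a) | $2/\varepsilon$ | $\infty$ | $CnL$ | $O(nL^2/\varepsilon)$ |
| (b) | $1$ | $C\varepsilon n^2L$ | $\max\{CnL,\,12\sqrt{VL}/\varepsilon\}$ | $O(nL^2/\sqrt\varepsilon)$ |
| (c) | $1$ | $C\varepsilon^2n^2L$ | $\max\{CnL,\,12\sqrt{VL}/\varepsilon\}$ | $O(nL^2)$ |

Privacy follows from Lemma 3 in each case.

*Parts (a) and (b).* Run one vote on $\Pi$ with weights $w$, and select $n$ kept points as in Lemma 5. Average the bound of Lemma 4 over $\Pi$. The first two terms contribute $O(\delta)$, since $\mathbb E|\Pi|=O(n^2)$. By Cauchy–Schwarz and Lemma 6, the third is $O(TnL\delta^5)=O(\delta)$. Lemma 5 completes the proof.

*Part (c).* The first round is a vote on $\Pi$ with weights
$$w'_x(y,u)=4\cdot\mathbf 1\{f_x(y)>16u\}.$$
Let $J_1$ be its output. The second round is a vote on $\Pi\setminus J_1$ with weights $w$ and output $J_2$. We select $n$ points from $J_1\cup J_2$.

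We have $w'_x\le w_x/4$ and $\|w'_x\|_2^2=4\|w'_x\|_1\le\|w_x\|_1$. Also $CnL\le V$. So a record passes in the first round whenever the first bound of Lemma 6 holds. As above, we may replace the first vote by its ideal version at a cost of $O(\delta)$.

Put $g'=\mathbb E_{x\sim P}w'_x$. The ideal first vote has two properties.

- A point outside $\Lambda$ has $g'\ge2$, so it lies in $J_1$. Hence $\Pi\setminus J_1\subseteq\Pi\cap\Lambda$.
- A point in $J_1$ has $g'>1/2$. Hence it has $g\ge4g'>2$ and $\alpha(g)=1$.

By the first property, a record passes in the second round whenever the bounds of Lemma 6 hold. So the second vote can also be made ideal at a cost of $O(\delta)$. By the second property, $J_1\cup J_2$ then has exactly the law of the ideal vote on all of $\Pi$ with weights $w$. Apply Lemma 5. ∎

## V. TASKS ON WHICH SHUFFLING WINS

In this section $\delta=n^{-a}$ for a constant $a\ge2$, and $n$ is sufficiently large. Each privacy proof uses only an arbitrary set of at least $n/2$ users other than the target, whom we call *honest*. The protocols therefore remain private if all remaining users reveal their messages.

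### A. A Lower Bound for One-Round Noisy Sums

The following lemma adapts the hybrid argument of Cheu and Ullman [11].

**Lemma 7.** *Let $(q_s)_{s\in S}$ be $\pm1$-valued functions that have mean zero and are orthonormal under a distribution $U$. For $v=\pm1$ let*
$$P_{s,v}=(1-\theta)P_s+\theta(1+vq_s)U,$$
*where the distributions $P_s$ are arbitrary. Let $\varepsilon\le1$. A one-round $(\varepsilon,\delta)$-DP noisy-sum protocol that outputs $v$ with probability $2/3$ for all $s,v$ needs*
$$N\ge\frac1{6\theta\,(\varepsilon/\sqrt{|S|}+\delta)} .$$

*Proof.* Fix the public coins and a user $i$. Let $D_x$ be the law of $E_i(x)+Z$, and let $D=D_{x_0}$ for a fixed $x_0$. Clip the density of $D_x$ relative to $D$ to the interval $[e^{-\varepsilon},e^\varepsilon]$, and call the result $h_x$. Privacy gives $\|D_x-h_xD\|_1\le2\delta$, and we have $|h_x-1|\le2\varepsilon$.

Switch user $i$ from $P_{s,+1}$ to $P_{s,-1}$. The rest of the sum is independent of $E_i(x_i)+Z$. So, whatever the distributions of the other users, the view moves in total variation by at most
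$$\theta\,\big\|\mathbb E_{x\sim U}\,q_s(x)D_x\big\|_1\le2\theta\delta+\theta\,\mathbb E_{z\sim D}\big|\mathbb E_{x\sim U}\,q_s(x)(h_x(z)-1)\big| .$$
By Bessel's inequality and Cauchy–Schwarz, the average of the right side over $s$ is at most $2\theta(\delta+\varepsilon/\sqrt{|S|})$. Sum over the $N$ users and average over the public coins. Success probability $2/3$ requires a total of at least $1/3$. ∎

### B. One Message

Every overhead in Theorem 1 is necessary, up to logarithmic factors.

**Theorem 2.** *Let $C\sqrt{L/n}\le\varepsilon\le1$. For each statement below, there is a statistical task that satisfies it and is solved with probability $9/10$ by an $(\varepsilon,\delta)$-DP single-message shuffle protocol with $n$ users. To solve the task with probability $2/3$:*

*(a) every pure $\varepsilon$-DP algorithm, even in the central model, needs $\Omega(n/(\varepsilon L))$ users;*

*(b) every one-round $(\varepsilon,\delta)$-DP noisy-sum protocol needs $\Omega(n/(\sqrt\varepsilon L))$ users;*

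*(c) every algorithm needs $\Omega(n)$ users.*

We use a version of the privacy blanket argument [6], proved in Appendix A.

**Lemma 8.** *Let $0<\varepsilon,\beta\le1$ and $0<\delta\le1/2$. Let $p,p'$ be two laws for one user's message that agree outside a set $B\not\ni\bot$. Suppose both give probability at least $1/2$ to $\bot$, and at most $\tau$ to each $y\in B$. Suppose that $n'$ other users each send $\bot$ with probability at least $1/2$, and each $y\in B$ with probability at least $\beta\tau$. If*
$$n'\beta\ge C\ln(1/\delta)\max\{\tau|B|/\varepsilon^2,\ 1/\varepsilon\},$$
*then the two shuffled views are $(\varepsilon,\delta)$-close.*

*Proof of Theorem 2(a) and (c).* Let $\mathcal X=\{0,1\}^d$. A user sends $\bot$ with probability $1/2$. Otherwise it picks $k\in[d]$ uniformly, and sends $(k,x_k)$ with probability $3/4$ and $(k,1-x_k)$ with probability $1/4$. This is private by Lemma 8, with $B$ the set of all pairs, $\tau=3/(8d)$ and $\beta=1/3$.

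For (a), let $P$ be a point mass at an unknown $x$, which must be recovered. Take $d=\lfloor cn/L\rfloor$ for a small constant $c$. By a Chernoff bound, coordinatewise majority recovers $x$ with probability $9/10$.

For the lower bound we use the standard packing argument [21]. Fix one dataset. By group privacy, a pure $\varepsilon$-DP solver run on it outputs each of the $2^d$ strings with probability at least $\frac23e^{-\varepsilon N}$. Hence $N=\Omega(d/\varepsilon)$.

For (c), take $d=1$ and distinguish a coin of bias $1/2+C/\sqrt n$ from one of bias $1/2-C/\sqrt n$. The majority of the received bits succeeds. Any algorithm needs $\Omega(n)$ samples. ∎

*Proof of Theorem 2(b).* Let $d=\lceil2/\varepsilon\rceil$ and $\theta=C_1L/(\varepsilon n)$, where $C_1$ is a large constant. Note that $\theta=o(1)$.

*Task.* A record is either a *pointer* $j\in[d]$ or a *table* $z\in\{\pm1\}^d$. Under $P_{j,v}$, it is the pointer $j$ with probability $1-\theta$. Otherwise it is a uniform table with $z_j=v$. The task is to output $v$.

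Apply Lemma 7 with $q_j(z)=z_j$. Since $\delta=O(\varepsilon/\sqrt d)$, it gives $N=\Omega(\sqrt d/(\theta\varepsilon))=\Omega(n/(\sqrt\varepsilon L))$.

*Randomizer.* With probability $1/2$ send $\bot$. Otherwise choose $k\in[d]$ uniformly and send $(k,\sigma)$, where $\sigma\in\{-1,0,1\}$ is chosen as follows.

- For a table $z$, set $\sigma=z_k$ with probability $1/2$, and choose $\sigma$ uniformly otherwise.
- For a pointer $j\ne k$, choose $\sigma$ uniformly.
- For the pointer $j=k$, choose $\sigma$ uniformly with probability $\theta$, and set $\sigma=0$ otherwise.

*Accuracy.* The expected number of messages with $\sigma\ne0$ is at least $n/(6d)$ at each $k\ne j$, and at most $n\theta/d$ at $j$. We have $n/d\gg L$ and $\theta=o(1)$. By Chernoff bounds, $j$ is the index with the fewest such messages with probability $1-o(1)$.

The sum of the values $\sigma$ at $j$ has mean $vn\theta/(4d)$ and variance at most $n\theta/d$. Its sign differs from $v$ with probability at most $16d/(n\theta)=O(1/L)$.

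*Privacy.* Let $\tau=1/(2d)$. Every user sends each pair $(k,\sigma)$ with probability between $\theta\tau/3$ and $\tau$. The probability is at least $\tau/6$ unless the user holds the pointer $k$.

Treat tables as the pointer $1$, and let $k_0$ be a median of the honest users' pointers. Split the pairs into three blocks, according to whether $k<k_0$, $k=k_0$ or $k>k_0$. The mass of each block does not depend on the record. We can therefore change the target's law one block at a time, applying Lemma 8 with parameters $(\varepsilon/3,\delta/9)$ at each step.

For the first block, use the at least $n/4$ honest users whose pointer is at least $k_0$. Here $\beta=1/6$ and $\tau|B|\le3/2$, so the condition holds because $n\ge C^2L/\varepsilon^2$. The last block is symmetric.

For the middle block, use all honest users. Here $\beta=\theta/3$ and $\tau|B|\le\varepsilon$, so the condition holds because $n\theta=C_1L/\varepsilon$. ∎

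### C. Two or More Messages

With two messages, a user can send noise that cancels in one chosen linear statistic. This gives a polynomial advantage even at constant $\varepsilon$.

**Theorem 3.** *Fix $m\ge2$, $\varepsilon\in(0,1]$ and $a\ge m$. There is a yes/no task that an $(\varepsilon,\delta)$-DP $m$-message shuffle protocol with $n$ users solves with probability $9/10$. Every one-round $(\varepsilon,\delta)$-DP noisy-sum protocol that solves it with probability $2/3$ needs $n^{1+m/2}/(\log n)^{O(1)}$ users.*

Constants in this subsection may depend on $m$, $\varepsilon$ and $a$. We add multisets as count vectors. The next lemma is the binomial mechanism [7], and is proved in Appendix B.

**Lemma 9.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and let $\Gamma$ be a nonempty multiset. Suppose that $n'$ users each send exactly $\Gamma$ with probability at least $\beta$, and send nothing with probability at least $\beta$. Let $Y$ be the multiset sent by a group of users that includes them. If $n'\beta\ge C\ln(1/\delta)/\varepsilon^2$, then $Y$ and $Y+\Gamma$ are $(\varepsilon,\delta)$-close.*

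*Proof of Theorem 3.* Choose a large constant $C_1$ and then a larger constant $C_2$. Set
$$H=\lceil C_2L^m\rceil,\qquad\theta=H/n,\qquad\gamma=C_1HL/n .$$
Let $k=2^D$ be the largest power of two that is at most $1/\gamma$, and let $F=\mathbb F_2^D$. For $s,y\in F$ write $\chi_s(y)=(-1)^{\langle s,y\rangle}$.

*Task.* A record is either a pointer $s\in(F\setminus\{0\})^m$ or a table $x\in F^m$. Put $q_s(x)=\prod_{t=1}^m\chi_{s_t}(x_t)$. Under $P_{s,v}$, the record is the pointer $s$ with probability $1-\theta$. Otherwise it is a uniform table with $q_s(x)=v$. The task is to output $v$.

There are $(k-1)^m$ pointers, and $\delta\le n^{-m}$. Lemma 7 gives $N=\Omega(k^{m/2}/\theta)=n^{1+m/2}/L^{O(1)}$.

*Randomizer.* A *cell* is a pair $(c,t)\in[H]\times[m]$, and we call $c$ its *channel*. Each cell has data symbols $(c,t,y)$ for $y\in F$, and two sign symbols $(c,t,\pm)$. There are also bit symbols $(t,i,e)\in[m]\times[D]\times\{0,1\}$. A user does exactly one of the following.

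1. With probability $1/5$, a table user picks $c$ uniformly and sends $(c,t,x_t)$ for every $t$. A pointer user instead picks $(t,i)$ uniformly and sends $(t,i,s_{t,i})$.
2. With probability $1/5$, the user picks $(c,t,y)$ uniformly and sends it together with $(c,t,\sigma)$. Here $\sigma=\chi_{s_t}(y)$ for a pointer, and $\sigma$ is a uniform sign for a table.
3. With probability $1/5$, the user sends a uniform bit symbol.
4. With probability $\gamma$, the user sends a uniform sign symbol.
5. Otherwise the user sends nothing.

*Privacy.* Let $Y$ be the multiset sent by the honest users. We apply Lemma 9 with parameters $(\varepsilon/4m,\delta/12m)$.

Each honest user sends any given bit symbol alone with probability at least $1/(10mD)$, and any given sign symbol alone with probability $\gamma/(2Hm)$. For large $C_1$, the lemma shows that $Y$ is close to $Y$ plus any one such symbol.

Now consider a data symbol $z=(c,t,y)$. For one of the two sign symbols $z'$ of its cell, at least $n/4$ honest users send $\{z,z'\}$ with probability at least $1/(10Hmk)$. Since $n/(Hk)\ge C_1L$, the lemma shows that $Y$ is close to $Y+\{z,z'\}$. The latter is close to $Y+\{z\}$, because closeness is preserved by translation.

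Thus any symbol can be added or removed in at most two steps. For any two multisets $\Gamma,\Gamma'$ of at most $m$ messages, $Y+\Gamma$ and $Y+\Gamma'$ are joined by at most $4m$ steps, so they are $(\varepsilon,\delta)$-close. Averaging over the target's coins proves privacy.

*Accuracy.* Majority votes over the bit symbols recover $s$ with probability $1-o(1)$. Writing $\#$ for message counts, the analyzer computes
$$\Delta_{c,t}=\sum_y\chi_{s_t}(y)\,\#(c,t,y)-\#(c,t,+)+\#(c,t,-),\qquad\Phi_c=\prod_{t=1}^m\Delta_{c,t},$$
and outputs the sign of $\sum_c\Phi_c$. We analyze these quantities at the true $s$.

A pair sent by a pointer user contributes $0$ to $\Delta$. The users' contributions to the array $\Delta$ are therefore independent, and each is of one of three kinds:

- with probability $\theta/5$, a uniform vector in $\{\pm1\}^m$ with product $v$, placed in a uniform channel;
- with probability $\gamma+\theta/5$, a symmetric value in $[-2,2]$, placed in a single uniform cell;
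- zero.

Expand $\Phi_c$ by assigning each of its $m$ factors to a user. The product of one user's contributions over a nonempty proper subset of the cells of a channel has mean zero. The product over all $m\ge2$ cells has mean $v\theta/(5H)$. Hence $\mathbb E\Phi_c=v/5$.

No user contributes to two channels. So for $c\ne c'$ we have $\mathbb E\Phi_c\Phi_{c'}=n(n-1)(\theta/5H)^2$, and the covariance of $\Phi_c$ and $\Phi_{c'}$ is nonpositive.

Each $\Delta_{c,t}$ is a sum of independent, symmetric, bounded variables with total variance $O(L)$. Rosenthal's inequality gives $\mathbb E\Delta_{c,t}^{2m}=O(L^m)$, and Hölder's inequality then gives $\mathbb E\Phi_c^2=O(L^m)$. The implied constant does not depend on $C_2$. By Chebyshev's inequality, the sign is wrong with probability $O(L^m/H)$, which is at most $1/20$ for large $C_2$. ∎

## VI. SIMULATING MULTI-MESSAGE PROTOCOLS

The exponent in Theorem 3 is optimal. The matching upper bound covers every task with few distinct sets of acceptable outputs. A yes/no task has at most four such sets. Estimating a real parameter on a grid of polynomial size gives polynomially many.

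**Theorem 4.** *Let $m\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Suppose that an $(\varepsilon,\delta)$-DP $m$-message shuffle protocol with $n$ users solves a task with probability $p$, and that the task has at most $r$ distinct sets of acceptable outputs. Then a one-round $(\varepsilon,\delta)$-DP Gaussian noisy-sum protocol with*
$$O\big((en)^{1+m/2}\,\varepsilon^{-1}\sqrt L\,\log(r+1)\big)$$
*users solves the task with probability at least $p-1/10-2n\delta$.*

*Proof.* Regard the messages of one user as a single bundle $y$, and put $K=e(en)^m$. Chen et al. [10, Lemma 1.8] show that there is a distribution $\omega$ on bundles with $R_x(B)\le K\omega(B)+\delta$ for all $x$ and $B$. Let $f_x=\min\{R_x/\omega,K\}$ on the support of $\omega$. Then $f_x\omega\le R_x$, the missing mass is at most $\delta$, and $\|f_x\|_{L^2(\omega)}^2\le K$.

*One batch.* Each of $N_0=\lceil Cn\sqrt{KL}/\varepsilon\rceil$ users submits $n$ copies of $f_x$, written in an orthonormal basis of $L^2(\omega)$. The $\ell_2$ sensitivity is at most $2\sqrt{nK}$, so Gaussian noise of variance $\sigma^2=8nK\ln(1.25/\delta)/\varepsilon^2$ gives privacy. Dividing by $N_0$, the analyzer obtains
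$$h_i=\bar f+\xi_i\qquad(i=1,\dots,n).$$
Here $\bar f$ is the average of the users' functions $f_x$, and the $\xi_i$ are independent centered Gaussians with covariance $(\sigma/N_0)^2$ times the identity.

Fix an acceptable set $O$. Let $A(y_1,\dots,y_n)$ be the probability that the shuffle protocol outputs an element of $O$ when the bundles are $y_1,\dots,y_n$. Define the multilinear form
$$\Psi(h_1,\dots,h_n)=\mathbb E_{y\sim\omega^{\otimes n}}\Big[A(y)\prod_ih_i(y_i)\Big].$$
Put $f=\mathbb E_{x\sim P}f_x$. Then $\Psi(f,\dots,f)$ is within $n\delta$ of the probability $\pi(O)$ that the shuffle protocol's output lies in $O$.

*Error from the noise.* Given the records, $\Psi(h_1,\dots,h_n)$ has mean $\Psi(\bar f,\dots,\bar f)$. Its variance is
$$\sum_{\emptyset\ne I\subseteq[n]}(\sigma/N_0)^{2|I|}\,\|A_I\|^2_{L^2(\omega^{\otimes I})}\le\big(1+\sigma^2/N_0^2\big)^n-1=O(C^{-2}).$$
Here $A_I$ is obtained by integrating out the coordinates outside $I$ against $\bar f\omega$. That measure has mass at most $1$, so $0\le A_I\le1$.

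*Error from sampling.* The quantity $\Psi(\bar f,\dots,\bar f)$ is the average of a $[0,1]$-valued function over all $n$-tuples of users, with repetition. Tuples with a repeated user make up at most an $n^2/N_0$ fraction, so its mean is within $n^2/N_0$ of $\Psi(f,\dots,f)$. Changing one record changes it by at most $n/N_0$, so its variance is at most $n^2/N_0$ by the Efron–Stein inequality. Since $K\ge n^2$, we have $n^2/N_0=O(1/C)$.

For large $C$, one batch therefore estimates $\pi(O)$ within $\eta=1/40+n\delta$ with probability $3/4$.

*Output.* Run $O(\log(r+1))$ disjoint batches in parallel and take medians. The released vectors do not depend on $O$, so with probability $19/20$ this estimates $\pi(O)$ within $\eta$ for all $r$ sets simultaneously.

The analyzer samples from any output distribution that agrees with all the estimates within $\eta$. When the estimates are accurate, $\pi$ itself is such a distribution, and any such distribution gives the correct acceptable set probability at least $p-2\eta$. ∎

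## VII. RELATED WORK

**Comparisons between models.** Wei et al. [1] posed our question. They also showed that aggregation implements statistical queries and can amplify pure DP. Cheu et al. [4] related single-message shuffling to local privacy. Chen et al. [10] sharpened that connection, extended it to $m$ messages through the domination lemma used in Section VI, and simulated dominated protocols by statistical queries. These reductions yield polynomial relations. They do not give the near-linear simulation of Theorem 1 or the exponents in Table I.

**Separations.** Noisy sums were known to beat single-message shuffling on selection among $d$ items, where the latter needs $\Omega(d)$ users [14] and Gaussian noise needs $\tilde O(\sqrt d)$. Cheu and Ullman [11] proved a $\sqrt d$ lower bound for robust shuffle protocols, and Asi et al. [12] proved one for adaptive Gaussian aggregation. With no bound on the number of messages and no collusion, Bitansky et al. [13] showed that shuffling can realize any central mechanism with statistical security. Together with those lower bounds, this separates unrestricted shuffling from Gaussian aggregation. Our separations need only one or two messages, tolerate collusion, and are matched by upper bounds.

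**Techniques.** The candidate set comes from the Poisson functional representation of Li and El Gamal [15]. Liu et al. [16] randomized that representation to compress a known private mechanism without changing its distribution. In our setting no party knows $Q$, and the randomization comes from noisy votes. Voting with shared randomness to obtain a private sample also appears in Hot PATE [17]. Producing many private samples is studied in [22].

Lemma 3 is an instance of amplification by random allocation [18]. Noise messages that cancel in the analyzer's estimate were used in [19]. In Theorem 3, the users' data choose the direction in which they cancel. Tasks in which one part of the population determines the right question for another go back to the study of interaction in the local model [20].

## VIII. CONCLUSION AND FUTURE WORK

On statistical tasks, the comparison between shuffling and noisy aggregation depends on the number of messages and the number of rounds. In the parameter range of Theorem 1, two Laplace histograms match every single-message shuffle protocol up to logarithmic factors, and at constant $\varepsilon$ one histogram does so with pure DP. Against one-round noisy sums, shuffling has a polynomial advantage when $\varepsilon$ is polynomially small or when users send two messages. Table I gives its size.

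We leave three questions open. Our simulations assume i.i.d. records, and we do not know whether they extend to every fixed dataset. Theorem 4 does not reproduce the full output distribution, and pays a factor $\log(r+1)$. Finally, a second round of aggregation solves the task of Theorem 3 efficiently by first learning the pointer. We do not know whether a two-message shuffle protocol can keep a polynomial advantage over interactive noisy sums.

## REFERENCES

[1] Y. Wei, J. Jia, Y. Wu, C. Hu, C. Dong, Z. Liu, X. Chen, Y. Peng, and S. Wang, "Distributed differential privacy via shuffling vs aggregation: a curious study," *IEEE Trans. Inf. Forensics Secur.*, 2024.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] A. Bittau et al., "Prochlo: Strong privacy for analytics in the crowd," *SOSP*, 2017.

[4] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," *EUROCRYPT*, 2019.

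[5] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," *SODA*, 2019.

[6] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," *CRYPTO*, 2019.

[7] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[8] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[9] V. Balcer and A. Cheu, "Separating local & shuffled differential privacy via histograms," *ITC*, 2020.

[10] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi, "On distributed differential privacy and counting distinct elements," *ITCS*, 2021; arXiv:2009.09604.

[11] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," *STOC*, 2021.

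[12] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou, "Complexity of differentially private selection via federated APIs," arXiv:2610.38789, 2026.

[13] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint 2025/1442.

[14] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, and A. Velingker, "On the power of multiple anonymous messages," *EUROCRYPT*, 2021.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[16] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li, "Universal exact compression of differentially private mechanisms," arXiv:2405.20782, 2024.

[17] E. Cohen et al., "Hot PATE: Private aggregation of distributions for diverse tasks," arXiv:2312.02132.

[18] V. Feldman and M. Shenfeld, "Privacy amplification by random allocation," 2025.

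[19] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh, "Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead," *ICML*, 2020.

[20] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *FOCS*, 2008.

[21] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[22] A. Cheu and D. Nayak, "Differentially private multi-sampling from distributions," arXiv:2412.10512, 2024.

## APPENDIX A: PROOF OF LEMMA 8

The hypotheses imply $\beta\tau|B|\le1/2$. Let $\mu$ put mass $\beta\tau$ on each $y\in B$ and the remaining mass on $\bot$. The law of each of the $n'$ users dominates $\mu/2$, so we may regard each as drawing from $\mu$ with probability $1/2$.

Reveal which users draw from $\mu$, together with the messages of all other users except the target. Except with probability $\delta/3$, the number $M$ of users who draw from $\mu$ is at least $n'/4$.

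Reveal also the target's message if it lies outside $B\cup\{\bot\}$. This information has the same law under $p$ and $p'$, and when the message is revealed the two views coincide. Otherwise, let $\rho$ and $\rho'$ be the densities relative to $\mu$ of $p$ and $p'$, conditioned on $B\cup\{\bot\}$. They satisfy $\rho(\bot)=\rho'(\bot)\ge1/2$, and both are at most $2/\beta$ on $B$.

The remaining messages $y_0,\dots,y_M$, in random order, have density $\frac1{M+1}\sum_i\rho(y_i)$ relative to $\mu^{\otimes(M+1)}$, and likewise for $\rho'$. With $\Delta=\rho-\rho'$, the likelihood ratio is
$$1+\frac{\sum_i\Delta(y_i)}{\sum_i\rho'(y_i)} .$$
The function $\Delta$ vanishes outside $B$ and satisfies
$$|\Delta|\le2/\beta,\qquad\mathbb E_\mu\Delta=0,\qquad\mathbb E_\mu\Delta^2\le4\tau|B|/\beta .$$

All but one of the $y_i$ are independent draws from $\mu$. By Bernstein's inequality, except with probability $\delta/3$ the numerator is at most
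$$O\Big(\sqrt{ML\tau|B|/\beta}+L/\beta\Big).$$
Except with probability $\delta/3$, at least $M/4$ of the messages equal $\bot$, so the denominator is at least $M/8$. The hypothesis on $n'\beta$ now makes the ratio at most $1+\varepsilon\le e^\varepsilon$. The argument is symmetric in $p$ and $p'$. ∎

## APPENDIX B: PROOF OF LEMMA 9

We may regard each of the $n'$ users as tossing, with probability $2\beta$, a fair coin between sending $\Gamma$ and sending nothing. Reveal which users toss the coin, together with the messages of everyone else. Except with probability $\delta/2$, the number $M$ of users who toss is at least $n'\beta$.

It remains to compare $\mathrm{Bin}(M,1/2)$ with $\mathrm{Bin}(M,1/2)+1$. Their likelihood ratio at $i$ is $(M-i+1)/i$. Under either law, $|i-M/2|=O(\sqrt{ML})$ except with probability $\delta/2$. On that event the ratio is $1+O(\sqrt{L/M})$, which lies in $[e^{-\varepsilon},e^\varepsilon]$ when $C$ is large. ∎
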